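# The Worst-Case Value of Communication in Risk-Averse Sensor Planning

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how much a team of $N$ robots can gain from communicating while it maximizes the Conditional Value-at-Risk, at level $\beta$, of its total reward. We consider finite-horizon missions with independent finite local dynamics and nonnegative rewards. Let $L=\log(e/\beta)$. For additive rewards, the worst-case value of communication is all or nothing. Policies that use no communication achieve the centralized optimum up to a factor $O(\min\{N,\sqrt L\})$. Conversely, for every fixed $\rho<1$, there are missions on which every protocol that limits each robot to $\rho$ times the volume of its raw measurements loses a factor of the same order. For fixed $N$, the worst-case factor tends to exactly $N$ as $\beta\to0$. For monotone submodular rewards, the worst-case factor without communication is $\Theta(\min\{N,L/\log(eL)\})$. The upper bounds do not depend on the horizon or on the size of the local models.**

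## I. Introduction

In this paper, we consider teams of mobile sensors that must avoid missions in which the team as a whole collects very little information. A standard objective for this purpose is the Conditional Value-at-Risk (CVaR) [2], the average reward over the worst $\beta$-fraction of outcomes. Ma, Dentcheva, and Zavlanos [1] introduced a distributed policy gradient method for CVaR in sensor networks. Their robots exchange parameters while learning, and each robot then acts on local information. Their convergence result concerns the return of a single robot. It does not address whether local policies can control the risk of the *team*, or what the robots must tell each other during the mission if they cannot.

Two known facts suggest that little communication should be needed. If independent robots maximize the expectation of a sum of rewards, or an exponential utility of it [3], the problem separates and communication has no value. Also, a single agent that optimizes CVaR needs only one scalar beyond its state, namely its accumulated reward [4]. One might therefore expect that sharing the running team reward, or some other short summary, would recover most of the centralized performance.

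We show that this is false in the worst case, and we determine the loss up to universal constants. Let $L=\log(e/\beta)$. For independent robots with nonnegative additive rewards, the worst-case ratio between the centralized optimum and the best protocol is
$$\Theta\big(\min\{N,\sqrt L\}\big).$$
This holds when the robots are silent, and it still holds when each may broadcast 99% as many bits as it measures. At 100% the ratio is one. The matching guarantee comes from silent policies in which each robot solves a risk-neutral problem of its own. For monotone submodular rewards, which model overlapping measurements, silent teams have worst-case ratio $\Theta(\min\{N,L/\log(eL)\})$.

Teams with independent transitions were studied in [5], [6], where exchanging observations is shown to suffice for optimal control [6]. Greedy local policies for submodular team rewards are analyzed in [7], [8], and robustness to lost communication in [9]. These works use expected rewards or success probabilities. On the risk-averse side, [10] optimizes an average of individual CVaR objectives over a network, and [11] develops value factorizations for risk-sensitive teams. Zhou and Tokekar [12] approximate the best *nonadaptive* selection for a submodular CVaR objective, with an additive error that grows like $1/\beta$. We are not aware of earlier tight bounds, at any communication rate, against the fully adaptive centralized CVaR optimum.

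Our proofs use several known ideas. These are the multiplicative dynamic programming of [3], sequential greedy selection [13], marginal values relative to a random set [14], and polynomial fingerprints from communication complexity [15].

## II. Problem Formulation

A *mission* has $N$ robots and $K$ steps. At step $k$, robot $i$ chooses an action $u_k^i$ from a finite set and then receives a measurement $o_k^i\in\{0,1\}^\ell$. Its history is $h_k^i=(u_1^i,o_1^i,\dots,u_k^i,o_k^i)$, and its trajectory is $\xi^i=h_K^i$.

*Assumption 1:* Given the past and the current actions, the measurements $o_k^1,\dots,o_k^N$ are independent. The law of $o_k^i$ is a known function $P_i(\cdot\mid h_{k-1}^i,u_k^i)$ of robot $i$'s own history and action.

This includes any collection of independent finite Markov Decision Processes (MDPs).

*Assumption 2:* The team reward is $S=F(\{\xi^1,\dots,\xi^N\})$. Here $F$ is a monotone submodular function on the subsets of the disjoint union of the robots' trajectory sets, and $F(\emptyset)=0$.

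Write $F(\xi\mid A)=F(A\cup\{\xi\})-F(A)$. This quantity is nonnegative and nonincreasing in $A$. With $Z_i=F(\{\xi^i\})$, we have $\max_iZ_i\le S\le\sum_iZ_i$. The mission is *additive* if $F(A)=\sum_{\xi\in A}F(\{\xi\})$. Covered area and log-determinant information gain are nonadditive examples.

For $\beta\in(0,1)$, the mean of the lowest $\beta$-fraction of the law of $S$ is [2]
$$\phi_\beta(S)=\max_{\nu\in\mathbb R}\Big\{\nu-\frac1\beta\,\mathbb E(\nu-S)^+\Big\}.\tag{1}$$
It is monotone in $S$. For $S\ge0$ and $t>0$,
$$\phi_\beta(S)\ge t\Big(1-\frac{\Pr(S<t)}{\beta}\Big),\qquad \Pr(S\le t)\ge\beta\ \Rightarrow\ \phi_\beta(S)\le t.\tag{2}$$

The robots share a random seed and a public board. Before each step, they may write bits on the board in any number of rounds. The seed and the board determine who writes next and when the exchange ends, so any signaling is counted in bits. Each bit and each action is a function of the seed, the board, and the robot's own history. A protocol has *rate* $\rho$ if no robot ever writes more than $\rho K\ell$ bits during the mission. Limited range and delays can only make a protocol weaker.

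Let $V_\rho$ be the supremum of $\phi_\beta(S)$ over protocols of rate $\rho$. At rate one, all measurements can be broadcast, so $V_1$ is the centralized optimum. At rate zero, the team is *silent*. A *local policy* chooses a robot's actions deterministically from its own history, and $\min_\sigma$ denotes a minimum over the local policies of the robot in question.

Define $\Gamma_\rho^{\rm sub}(N,\beta)$ as the supremum of $V_1/V_\rho$ over all missions satisfying Assumptions 1 and 2, with $0/0=1$. Define $\Gamma_\rho^{\rm add}(N,\beta)$ in the same way over additive missions. Logarithms are natural, $p=\log(1/\beta)$, and $L=p+1$.

## III. Risk-Averse Planning without Communication

Since $\phi_\beta$ ignores all outcomes above a quantile, a small change in a tail probability can change it by a large factor. We therefore need comparisons that lose no constant factor in probability.

### A. An Independent Upper Envelope

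Suppose that at the end of the mission each robot receives a real *score* $X_i$. The scores are drawn independently, and the law of $X_i$ depends only on $\xi^i$.

*Lemma 1:* Let $G_i(t)=\min_\sigma\Pr(X_i\le t)$. Then $G_i$ is a distribution function. Let $X_1^*,\dots,X_N^*$ be independent with these distribution functions. For every protocol and every bounded measurable $\psi$ that is nonincreasing in each coordinate,
$$\mathbb E\,\psi(X)\ge\mathbb E\,\psi(X^*).\tag{3}$$
In particular, for nonnegative functions $g_i$ of $\xi^i$,
$$\prod_i\min_\sigma\mathbb E g_i\ \le\ \mathbb E\prod_i g_i\ \le\ \prod_i\max_\sigma\mathbb E g_i.\tag{4}$$

*Proof:* Let $G_i(t\mid h)$ be the least probability of $X_i\le t$ starting from history $h$. Then
$$G_i(t\mid h)=\min_u\sum_oP_i(o\mid h,u)\,G_i(t\mid h,u,o).$$
Finite averages and finite minima of distribution functions are distribution functions. By backward induction, so is every $G_i(\cdot\mid h)$.

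Fix the seed. Let $\Psi_k$ be the integral of $\psi$ against the product of the laws $G_i(\cdot\mid h_k^i)$. By Assumption 1, the conditional mean of $\Psi_{k+1}$ is the integral of $\psi$ against the product of the laws
$$\sum_oP_i(o\mid h_k^i,u_{k+1}^i)\,G_i(\cdot\mid h_k^i,u_{k+1}^i,o).$$
Each of these distribution functions is pointwise at least $G_i(\cdot\mid h_k^i)$, so it describes a stochastically smaller variable. Hence $\Psi_k$ is a submartingale, and $\mathbb E\Psi_K\ge\Psi_0$ is (3).

For (4), scale so that $g_i\le1$ and use scores in $\{0,1\}$. The lower bound follows from $\Pr(X_i=0\mid\xi^i)=g_i$ and $\psi=\mathbf 1\{\max_i x_i\le0\}$. The upper bound follows from $\Pr(X_i=1\mid\xi^i)=g_i$ and $\psi=-\mathbf 1\{\min_i x_i\ge1\}$. ■

The next lemma lets us condition on a lower tail while keeping independence.

*Lemma 2:* Let $X_1,\dots,X_N$ be independent and nonnegative, and let $M=\max_iX_i$. On an extension of the probability space, there is an event $\mathcal E$ of probability $\beta$ such that the $X_i$ are independent given $\mathcal E$, and
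$$\Pr(M\le y\mid\mathcal E)=\min\{1,\Pr(M\le y)/\beta\}\quad\text{for all }y.\tag{5}$$
In particular, $\mathbb E[M\mid\mathcal E]=\phi_\beta(M)$.

*Proof:* Let $m=\min\{y:\Pr(M\le y)\ge\beta\}$, and take independent uniform variables $U_i$ on $(0,1)$. Consider the event
$$\bigcap_i\{X_i<m,\ \text{or }X_i=m\text{ and }U_i\le s\}.$$
As $s$ goes from 0 to 1, its probability moves continuously from $\Pr(M<m)$ to $\Pr(M\le m)$. Choose $s$ so that the probability is $\beta$. This product event contains $\{M<m\}$ and is contained in $\{M\le m\}$, which gives (5). ■

### B. Construction of Local Policies

Algorithm 1 is run before the mission, with rewards measured in units of a target value $\tau$. Define
$$\hat Z_i=Z_i\mathbf 1\{Z_i>2\},\qquad T=\sum_i\hat Z_i.$$

> **Algorithm 1**
>
> **Given:** A target $\tau>0$ and a parameter $\lambda>0$. Replace $F$ by $F/\tau$.
>
> **Output:** A family of silent team policies, called candidates.
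>
> **(A)** For each $y\ge2$, form the candidate in which every robot $i$ minimizes $\mathbb E(1-\hat Z_i/y)^+$.
>
> **(B)** Form one more candidate as follows. Set $B_0=\emptyset$. For $i=1,\dots,N$:
>
> 1. Define $Y_i(\xi)=\mathbb E\,F(\xi\mid B_{i-1})$, averaging over $B_{i-1}$, and $g_i(\xi)=\mathbf 1\{F(\{\xi\})\le2\}\,e^{-\lambda Y_i(\xi)}$.
> 2. Give robot $i$ a local policy that minimizes $\mathbb E g_i$, and call the minimum $r_i$. If $r_i=0$, give the remaining robots arbitrary policies and stop.
> 3. Let $Q_i$ be the trajectory law of this policy, reweighted by $g_i/r_i$. Set $B_i=B_{i-1}\cup\{\tilde\xi^i\}$, where $\tilde\xi^i\sim Q_i$ is independent of $B_{i-1}$.

Every optimization in Algorithm 1 is a single-robot problem with an expectation objective. In (B), the random set $B_{i-1}$ represents what the earlier robots collect *when they perform badly*. For additive missions $Y_i=Z_i$, so the robots only need to agree in advance on $\tau$ and on $y$ or $\lambda$.

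We now show that if no candidate exceeds the target, then no protocol exceeds it by much. In Lemmas 3–5, we take $\tau=1$ and assume that **every candidate has $\phi_\beta(S)\le1$**.

*Lemma 3:* Let $q(y)=\prod_i\min_\sigma\mathbb E(1-\hat Z_i/y)^+$. Then $q(2)\ge\beta/2$, and $q(y)\ge\beta(1-2/y)$ for all $y\ge2$.

*Proof:* Run candidate $y$ of (A), and apply Lemma 2 to the independent variables $Z_i$. Since $M\le S$, we have $\mathbb E[M\mid\mathcal E]\le1$, and hence $\Pr(M\le2\mid\mathcal E)\ge1/2$. For $y=2$, this gives $q(2)=\Pr(M\le2)\ge\beta/2$.

Next, $M\ge\sum_i\hat Z_i\mathbf 1\{Z_j\le2\text{ for all }j\ne i\}$, because at most one term is nonzero. Conditional independence gives $1\ge\frac12\mathbb E[T\mid\mathcal E]$. Since $\prod_i(1-\hat Z_i/y)^+\ge1-T/y$, we obtain
$$q(y)\ge\beta\,\mathbb E[1-T/y\mid\mathcal E]\ge\beta(1-2/y).\qquad ■$$

*Lemma 4:* Let $w_i$ be functions of $\xi^i$ with $0\le w_i\le\mathbf 1\{Z_i\le2\}$. Suppose that $\prod_i\min_\sigma\mathbb Ew_i\ge\beta e^{-a}$ for some $a\ge0$. After the mission, *mark* each robot independently with probability $1-w_i$, and let $J$ be the number of marked robots. Then, for every protocol and every real $c$,
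$$\mathbb E(c-T-2J)^+\ge\beta(c-8a-6).\tag{6}$$

*Proof:* We may assume $c>0$. Take independent uniform variables $U_i$ on $(0,1)$, and define scores
$$X_i=\begin{cases}Z_i/U_i&\text{if }Z_i>2,\\ 2&\text{if }Z_i\le2\text{ and }i\text{ is marked},\\ 0&\text{if }i\text{ is unmarked}.\end{cases}$$
Robots with $Z_i>2$ are always marked, so $J$ is the number of positive scores. Let
$$\psi(x)=\big(c-2\,\#\{i:x_i>0\}\big)^+\,\mathbf 1\Big\{\sum_ix_i\le c/3\Big\}.$$
This function is bounded and nonincreasing. We bound $\mathbb E\psi(X)$ from both sides.

For the upper bound, condition on the trajectories and the marks, and put $d=c-2J$. If $\sum_iX_i\le c/3$, then $2J\le c/3$, and so $c/3\le d/2$. For $d>0$,
$$\Pr\Big(\sum_i\hat Z_i/U_i\le d/2\Big)\le\mathbf 1\{T\le d/2\}\prod_i(1-2\hat Z_i/d)^+\le\mathbf 1\{T\le d/2\}\,e^{-2T/d}\le(1-T/d)^+.$$
The last step uses $e^{-2x}\le1-x$ on $[0,1/2]$. Therefore
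$$\mathbb E\psi(X)\le\mathbb E(c-T-2J)^+.\tag{7}$$

For the lower bound, note that $\Pr(X_i\le y\mid\xi^i)$ equals $w_i$ for $0\le y<2$, and equals $(1-\hat Z_i/y)^+$ for $y\ge2$. Let $X^*$ be as in Lemma 1. Let $M$ be its largest coordinate and $J^*$ its number of positive coordinates. Then $\Pr(M=0)\ge\beta e^{-a}$, and $\Pr(M\le y)=q(y)$ for $y\ge2$.

Apply Lemma 2 to $X^*$, and write $\Pr'$ and $\mathbb E'$ for probability and expectation given $\mathcal E$. By (5) and Lemma 3,
$${\Pr}'(M=0)\ge e^{-a},\qquad{\Pr}'(M>y)\le2/y\quad(y>0).$$
Independence gives $\mathbb E'J^*\le-\log\Pr'(M=0)\le a$.

Now condition further on $M$ and on the least index that attains it. The other coordinates remain independent, with their laws restricted to $[0,M)$ or $[0,M]$. Such a restriction cannot increase the probability of being positive. Hence, given $M$, the count $J^*$ is stochastically dominated by $1+J'$, where $J'$ is an independent copy of $J^*$ under $\Pr'$. It follows that
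$${\Pr}'\Big(\sum_iX_i^*>c/3\Big)\le{\Pr}'\big(M(1+J')>c/3\big)\le\frac{6(1+a)}{c}.$$
Thus $\mathbb E'\psi(X^*)\ge c-6(1+a)-2a$. Since $\psi\ge0$, (3) gives $\mathbb E\psi(X)\ge\beta(c-8a-6)$. Together with (7), this proves (6). ■

*Lemma 5:* In (B), all $r_i$ are positive. Let $H=-\sum_i\log r_i$. Then
$$\mathbb EF(B_N)\le H/\lambda,\qquad H\le p+a,\tag{8}$$
where $a=2\lambda+1$ for additive missions and $a=2\lambda+e^{2\lambda}$ in general.

*Proof:* If $r_i=0$, then candidate (B) has $S>2$ almost surely, contrary to our assumption. By Jensen's inequality,
$$\lambda\,\mathbb E_{Q_i}Y_i\le\log\mathbb E_{Q_i}e^{\lambda Y_i}\le-\log r_i.$$
Since $\mathbb EF(B_N)=\sum_i\mathbb E_{Q_i}Y_i$ by telescoping, the first inequality in (8) follows.

Run candidate (B), and let $Q=\prod_iQ_i$. The event $S\le2$ forces every $Z_i\le2$. By (2) and a change of measure,
$$\beta/2\le\Pr(S\le2)=e^{-H}\,\mathbb E_Q\big[e^{\lambda\sum_iY_i}\,\mathbf 1\{S\le2\}\big].\tag{9}$$
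For additive missions $\sum_iY_i=S$, so $H\le p+\log2+2\lambda$.

In general, we must control the overlap between robots. For a fixed set $A$, define
$$d_i(\xi,A)=\mathbb E\big[F(\xi\mid B_{i-1})-F(\xi\mid B_{i-1}\cup A)\big],\qquad\bar d_i(A)=\mathbb E_{\xi\sim Q_i}d_i(\xi,A).$$
Both are nondecreasing in $A$, and $0\le d_i\le2$ on the support of $Q_i$. The set $B_i$ is obtained from $B_{i-1}$ by adding an independent sample from $Q_i$. Telescoping therefore gives
$$\sum_i\bar d_i(A)=\mathbb E\big[F(B_N)-F(B_N\cup A)+F(A)\big]\le F(A).\tag{10}$$

Draw $(\xi^1,\dots,\xi^N)$ from $Q$. Put $A_i=\{\xi^1,\dots,\xi^i\}$ and $D_i=d_i(\xi^i,A_{i-1})$. Submodularity gives $Y_i(\xi^i)\le F(\xi^i\mid A_{i-1})+D_i$, and hence $\sum_iY_i\le S+\sum_iD_i$.

Let $\kappa=(e^{2\lambda}-1)/2$, so that $e^{\lambda x}\le1+\kappa x$ on $[0,2]$. Then $\mathbb E_Q[e^{\lambda D_i}\mid A_{i-1}]\le e^{\kappa\bar d_i(A_{i-1})}$, and therefore
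$$\mathbb E_Q\exp\Big(\lambda\sum_iD_i-\kappa\sum_i\bar d_i(A_{i-1})\Big)\le1.$$
On the event $S\le2$, (10) gives $\sum_i\bar d_i(A_{i-1})\le\sum_i\bar d_i(A_N)\le2$. The expectation in (9) is thus at most $e^{2\lambda+2\kappa}$. Consequently $H\le p+\log2+2\lambda+e^{2\lambda}-1\le p+a$. ■

*Theorem 1:* Under Assumptions 1 and 2,
$$V_1\le\min\Big\{14N,\ \frac{106\,L}{\log(eL)}\Big\}V_0.\tag{11}$$
For additive missions,
$$V_1\le\min\{N,\ 41\sqrt L\}\,V_0.\tag{12}$$

*Proof:* Fix $\tau>V_0$ and rescale so that $\tau=1$. Every candidate then has $\phi_\beta(S)\le1$. Consider an arbitrary protocol.

Take independent exponential variables $\Lambda_i$ of mean one. Leave robot $i$ unmarked exactly when $Z_i\le2$ and $\lambda Y_i\le\Lambda_i$. Given the trajectories, this has probability $g_i$. By Lemma 5, Lemma 4 applies with $w_i=g_i$.

Let $W_i=\min\{\Lambda_i,\lambda Y_i\}$ and $W=\sum_iW_i$. Since $Y_i\le Z_i$, in every case
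$$Y_i\le\hat Z_i+2\cdot\mathbf 1\{i\text{ is marked}\}+W_i/\lambda.$$
Monotonicity and submodularity give $S\le F(B_N)+\sum_iF(\xi^i\mid B_{i-1})$. Averaging over the sets $B_i$ and using (8), we obtain
$$S\le H/\lambda+T+2J+W/\lambda.\tag{13}$$

Direct integration gives
$$\mathbb E[e^{W_i/2}\mid\xi^i]=2-e^{-\lambda Y_i/2}\le2-g_i.$$
By (4), $\mathbb Ee^{W/2}\le\prod_i(2-r_i)\le\prod_ir_i^{-1}=e^H$. Set $w=2H+2p$. The inequality $x^+\le e^{x/2}$ yields $\mathbb E(W-w)^+\le\beta$.

For every $\nu$, (13) implies
$$(\nu-S)^+\ge\Big(\nu-\frac{H+w}{\lambda}-T-2J\Big)^+-\frac{(W-w)^+}{\lambda}.$$
Taking expectations and using (1), (6), and (8), we find
$$\phi_\beta(S)\le\frac{H+w+1}{\lambda}+8a+6\le\frac{5p+3a+1}{\lambda}+8a+6.\tag{14}$$

For additive missions, take $\lambda=\sqrt L$. Then (14) is at most $21\sqrt L+20\le41\sqrt L$.

In general, take $\lambda=\frac14\log(eL)$, so that $a\le2\sqrt{eL}$. Then (14) is at most
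$$\frac{20L}{\log(eL)}+40\sqrt{eL}+6\le\frac{106\,L}{\log(eL)},$$
where we used $\sqrt{eL}\,\log(eL)\le2L$ and $\log(eL)\le L$.

Alternatively, Lemma 3 allows us to apply Lemma 4 with $w_i=\mathbf 1\{Z_i\le2\}$ and $a=\log2$. Since $S\le2N+T$, this gives $\phi_\beta(S)\le2N+12\le14N$. Undoing the scaling and letting $\tau\downarrow V_0$ proves (11) and the second bound in (12).

It remains to prove $V_1\le NV_0$ for additive missions. For $\nu>0$,
$$(1-NS/\nu)^+\le\prod_i(1-NZ_i/\nu)^+\le(1-S/\nu)^+.$$
By (4), the silent policy in which each robot minimizes the mean of its own factor minimizes the mean of the product over all protocols. Evaluate (1) for this policy at $\nu/N$. The result is at least $1/N$ times the expression in (1) at $\nu$ for any protocol. Taking the supremum over $\nu>0$ completes the proof. ■

*Remark 1:* Apart from the last paragraph, the proof uses only that no candidate of Algorithm 1 exceeds $\tau$. Thus, with $\lambda$ chosen as above, some candidate exceeds $\tau$ whenever $\tau<V_1/(41\sqrt L)$ in the additive case, or $\tau<V_1\log(eL)/(106L)$ in general. The two rates come from balancing $L/\lambda$ against $a$ in (14), which is linear in $\lambda$ without overlap and exponential in $\lambda$ with it.

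## IV. Risk-Averse Planning with Limited Communication

In this section, we show that Theorem 1 is tight and that, for additive rewards, no rate below one improves its order. We first describe a task that the robots perform well only if they perform it simultaneously. We then construct dynamics under which agreeing on a time requires almost all of the raw measurements.

### A. A Task That Rewards Simultaneous Action

Let $n\ge2$, and let $\theta,\gamma\in(0,1)$ satisfy
$$(1-\theta\gamma)\,\theta^{n-1}\ge(1-\theta)\gamma.\tag{15}$$
The task takes two steps. In the first, the robot learns whether it is *blocked*, which happens with probability $\theta\gamma$ and gives reward 0. In the second, an unblocked robot chooses between two actions:

- The *safe* action gives reward 1.
- The *risky* action gives reward 0 with probability $(1-\theta)\gamma/(1-\theta\gamma)$, and reward $n$ otherwise.

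A robot that always takes the risky action therefore receives 0 with probability $\gamma$.

*Lemma 6:* If $n$ robots perform the task one after another, then $\Pr(S\le1)\ge\gamma^n$ under every policy, even with full communication.

*Proof:* We show by induction on $m\le n$ that, if nothing has been collected and $m$ robots remain, then $S\le1$ has conditional probability at least $\gamma^m$. The case $m=0$ is clear.

The event that the next robot is blocked contributes at least $\theta\gamma\cdot\gamma^{m-1}$. Suppose instead that it is unblocked. The risky action contributes at least $(1-\theta)\gamma\cdot\gamma^{m-1}$. After the safe action, $S=1$ if all later robots are blocked. So the safe action contributes at least $(1-\theta\gamma)(\theta\gamma)^{m-1}$, which is at least $(1-\theta)\gamma^m$ by (15). For either action, the total is at least $\gamma^m$. ■

### B. The Cost of Agreeing on a Time

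*Proposition 1:* Assume (15), $n\le N$, and $\gamma^n>\beta$. For every $\rho<1$, there is an additive mission in which $n$ robots each perform the task once, there are no other rewards, and:

1. every protocol of rate $\rho$ has $\Pr(S\le1)\ge\beta$;
2. a protocol of rate one makes all $n$ robots perform the task simultaneously, with certainty.

*Proof:* The other $N-n$ robots have constant measurements and no reward. Let $\ell$ be a large even integer. Put $q=2^\ell$ and $R=2^{\ell/2}$, and let $q'$ be a power of two with $\ell^2\le q'<2\ell^2$.

*Fingerprints.* A sequence $s_1,\dots,s_R\in\mathbb F_q$, $s_{R+1}\in\mathbb F_{q'}$ drives a chain of states as follows. Start from $b_0=(0,0)$. For $t\le R$, if $b_{t-1}=(b',b'')$, set
$$b_t=(s_t,\ b's_t+b'')\in\mathbb F_q^2.$$
Finally, write $b_R$ as a string of bits $c_0,\dots,c_{2\ell-1}$, and set
$$b_{R+1}=\Big(s_{R+1},\ \sum_mc_ms_{R+1}^m\Big)\in\mathbb F_{q'}^2.$$

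Two distinct states at time $t-1$ can have the same successor only if they receive the same symbol, and that symbol is a root of a nonzero polynomial determined by the two states. There is at most one such root when $t\le R$, and there are fewer than $2\ell$ when $t=R+1$.

*The mission.* At step $t\le R+1$, robot $i$ measures a fresh uniform symbol $s_t^i$. Its action at step $t+1$ is a list of symbols $(s_t^{ij})_{j\ne i}$, which we regard as guesses of the other robots' symbols. Put $s_t^{ii}=s_t^i$, and let $b^{ij}$ be the chain driven by $s^{ij}$. The *slot* of robot $i$ is
$$\big(b_{R+1}^{i1},\dots,b_{R+1}^{in}\big),$$
which takes one of $(q')^{2n}$ values. After step $R+2$, the mission allots two consecutive steps to each slot, and each robot performs the task during its own slot. All other measurements are constant, and all other actions have no effect. Assumption 1 holds, and
$$K=R+2+2(q')^{2n},\qquad K/R\to1\quad\text{as }\ell\to\infty.$$

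At rate one, each robot broadcasts its symbols, and every guess can be made correctly. All slots then coincide, which proves the second claim.

*Protocols of rate $\rho$.* Fix $i\ne j$. If their slots coincide, then $b_{R+1}^{ji}=b_{R+1}^{ii}$. In that case, either $j$ guessed all of $s_1^i,\dots,s_R^i$ correctly, or the two chains differed at some time and later merged.

To bound the first possibility, fix the seed and the symbols of all robots other than $i$. These are independent of robot $i$'s symbols. Through step $R+2$, the board and the actions of $j$ are now determined by the string of bits that $i$ has written. There are at most $2^{\rho K\ell+1}$ such strings. Hence all $R$ guesses are correct with probability at most $2^{\rho K\ell+1-R\ell}$.

For the second possibility, note that $b_{t-1}^{ji}$ and $b_{t-1}^{ii}$ are both determined before $s_t^i$ is drawn. A merge at time $t$ therefore has probability at most $1/q$ for $t\le R$, and at most $2\ell/q'\le2/\ell$ for $t=R+1$.

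By a union bound, the probability that some two slots coincide is at most
$$\delta_\ell=n^2\big(2^{\rho K\ell+1-R\ell}+2^{-\ell/2}+2/\ell\big).$$
This bound does not depend on the protocol, and it tends to zero because $\rho<1$. When all slots differ, the robots perform the task one after another, in an order that is fixed before the first slot begins. Lemma 6 gives $\Pr(S\le1)\ge(1-\delta_\ell)\gamma^n$, which exceeds $\beta$ for large $\ell$. ■

Each robot in this mission only needs to store the time, its current chain states, and its progress in the task. For fixed $n$, it is therefore an MDP whose size is polynomial in $K$.

*Theorem 2:* Let $\rho<1$, $\eta\in(0,1)$, and $2\le n\le N$. If $2\beta\le(\eta^2/2)^{n(n-1)}$, then there is an additive mission with
$$V_\rho\le1\qquad\text{and}\qquad V_1\ge(1-\eta)^2n.$$

*Proof:* Take $\theta=\eta^2/2$ and $\gamma=(2\beta)^{1/n}$. Then $\gamma\le\theta^{n-1}$, which implies (15). The mission of Proposition 1 has $V_\rho\le1$ by (2).

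At rate one, let the robots act simultaneously and announce whether they are blocked. If at most $\eta n$ are blocked, the others take the safe action, and $S\ge(1-\eta)n$. Otherwise they all take the risky action, and $S\ge n$ unless every reward is zero. Thus
$$\Pr\big(S<(1-\eta)n\big)=\sum_{b>\eta n}\binom nb(\theta\gamma)^b\big((1-\theta)\gamma\big)^{n-b}=\gamma^n\Pr\big(\mathrm{Bin}(n,\theta)>\eta n\big).$$
By Markov's inequality, this is at most $\gamma^n\theta/\eta=\eta\beta$. Now (2) gives $V_1\ge(1-\eta)^2n$. ■

### C. Overlapping Measurements and the Main Result

When measurements overlap, a silent team can also fail because all of its robots observe the same thing.

*Proposition 2:* If $1\le n\le N$ and $\beta^{-1/n}\ge2^{11}n^{10}$, then there is a two-step mission with a coverage reward for which $V_0\le1$ and $V_1\ge n/4$.

*Proof:* Let $m=\lfloor\beta^{-1/n}/(16n^4)\rfloor$. Then $m\ge128n^6$ and
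$$(32n^4m)^{-n}\le\beta\le(16n^4m)^{-n}.$$
Each of $n$ robots measures a list of four independent uniform cells from $\{1,\dots,m\}$, and then visits one cell on its list. The other robots are idle. The reward is the number of distinct cells visited.

Consider a silent protocol and fix its seed. Let $C_i$ be the set of cells that robot $i$ visits with probability less than $1/(16n^4m)$. Robot $i$ visits $C_i$ with probability at most $(2n)^{-4}$, and it must do so whenever its whole list lies in $C_i$. Hence $|C_i|\le m/(2n)$, so some cell lies outside every $C_i$. All $n$ robots visit that cell with probability at least $(16n^4m)^{-n}\ge\beta$. Averaging over the seed and using (2) gives $V_0\le1$.

At rate one, assign cells to the robots in order, choosing a new cell whenever possible. Given the earlier assignments, a robot fails to get a new cell with probability at most $(n/m)^4$. Therefore
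$$\Pr(S<n/2)\le2^n(n/m)^{2n}\le\beta\,(64n^6/m)^n\le\beta/2,$$
and (2) gives $V_1\ge n/4$. ■

*Theorem 3:* For all $N\ge1$, $\beta\in(0,1)$, and $0\le\rho<1$,
$$\Gamma_\rho^{\rm add}(N,\beta)=\Theta\big(\min\{N,\sqrt L\}\big),\qquad\Gamma_0^{\rm sub}(N,\beta)=\Theta\Big(\min\Big\{N,\frac{L}{\log(eL)}\Big\}\Big),$$
with universal constants that do not depend on $\rho$. Moreover, for fixed $N$ and $\rho<1$,
$$\lim_{\beta\to0}\Gamma_\rho^{\rm add}(N,\beta)=N.$$

*Proof:* The upper bounds follow from Theorem 1 and $V_\rho\ge V_0$.

For the additive lower bound, apply Theorem 2 with $\eta=1/2$ and the largest $n\le N$ such that $n(n-1)\log8\le\log(1/(2\beta))$. This $n$ has order $\min\{N,\sqrt L\}$. For the submodular lower bound, apply Proposition 2 with the largest $n\le N$ such that $n\log(2^{11}n^{10})\le p$. This $n$ has order $\min\{N,L/\log(eL)\}$. If no admissible $n$ exists in either case, the claimed order is bounded by a constant, and $\Gamma\ge1$ suffices.

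For the limit, the case $N=1$ follows from (12). For $N\ge2$, Theorem 2 with $n=N$ gives $\liminf_{\beta\to0}\Gamma_\rho^{\rm add}\ge(1-\eta)^2N$ for every $\eta\in(0,1)$, while (12) gives $\Gamma_\rho^{\rm add}\le N$. ■

Theorem 3 separates teams from single agents. For one agent, the accumulated reward is the only extra statistic that CVaR requires. For a team with additive rewards, no compression of the measurements by a fixed factor improves the order of the worst-case guarantee.

*Remark 2:* No guarantee independent of $N$ holds for the Value-at-Risk, $\min\{z:\Pr(S\le z)\ge\beta\}$. Fix any $\beta$ and let $n=N\ge2$. Choose $\theta$ so close to one that (15) is strict at $\gamma=\beta^{1/N}$. Then increase $\gamma$ slightly, so that (15) still holds and
$$\gamma^N\big(1-(1-\theta)^N\big)<\beta<\gamma^N.$$
In the mission of Proposition 1, every protocol of rate $\rho$ has Value-at-Risk at most 1. At rate one, the robots can act simultaneously, taking the safe action if none is blocked and the risky action otherwise. Then $\Pr(S<N)=\gamma^N(1-(1-\theta)^N)<\beta$, so the Value-at-Risk is at least $N$.

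## V. Numerical Example

Large ratios in Theorem 2 require very small values of $\beta$, but a gap already appears for two robots at $\beta=0.05$. The following numbers are calculated directly, without simulation.

Take $n=2$, $\theta=0.2$, and $\gamma=0.224$. Condition (15) reads $0.19104\ge0.1792$, and $\gamma^2=0.050176>\beta$. Each robot is blocked with probability $0.0448$, and its risky action fails with probability about $0.188$. By Proposition 1, for any $\rho<1$ there is a mission with these parameters and $V_\rho\le1$.

With full communication, the robots act simultaneously. Both take the safe action if neither is blocked, and otherwise an unblocked robot takes the risky action. Then $\Pr(S<2)=0.36\,\gamma^2<0.0181$, and (2) gives $V_1>1.27$. For $\rho=0.99$, for example, the last one percent of the bandwidth increases the optimal CVaR of this mission by more than 27%.

## VI. Conclusions

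We determined, up to universal constants, the worst-case value of communication for independent robots that maximize the CVaR of a nonnegative additive reward. Silent policies lose at most a factor of order $\min\{N,\sqrt{\log(e/\beta)}\}$, and no rate below that of the raw measurements guarantees a better order. We also determined the worst-case loss of silent teams for monotone submodular rewards.

These results concern the execution of policies in a known model, and we make no claim about the computational or sample cost of finding them. The missions in Proposition 1 have long horizons and are designed to be hard, so short messages may still be useful on more structured missions. For submodular rewards and $0<\rho<1$, Theorem 3 places the worst-case ratio between its two orders, and the exact order remains open.
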